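# The Cost of Certifying Weak Efficiency in Convex Multiobjective GSIPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many lower-level problems must be solved to determine, to accuracy $\varepsilon$, the global Pareto front of a multiobjective generalized semi-infinite program with $n$ decision variables and nondifferentiable jointly convex data. We assume coercive objectives, a Slater condition implied by the Cottle qualification, and that no weakly efficient point of the unconstrained problem lies in the closure of the feasible set. The objectives are known, and only lower-level problems are counted. We give an algorithm that needs $O(s\log^n(1/\varepsilon))$ of them on every such instance, where $s$ is the size of the smallest simplicial certificate for that instance. It needs $O(q^{\lceil n/2\rceil}\log^n(1/\varepsilon))$ whenever some error-free method succeeds with $q$. The constants depend only on $n$ and a conditioning bound. For $n\ge2$, both estimates are optimal up to a factor $\log^2(1/\varepsilon)$. Hence one method can match the best method on every instance, up to logarithmic factors, exactly when $n\le2$. If the lower-level value function is smooth and strongly convex, our algorithm does so in every dimension. Its output gives a multiplier condition with finitely many indices that is necessary for weak efficiency and sufficient for $\varepsilon$-weak efficiency.

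**Keywords:** Multiobjective Optimization, Generalized Semi-Infinite Optimization, Global Optimality Condition, Instance Optimality, Macbeath Region.

**2020 Mathematics Subject Classification:** 90C34; 90C29; 90C26; 90C60.

## 1 Introduction

In a multiobjective generalized semi-infinite program (MGSIP), several objectives are minimized under infinitely many constraints whose index set moves with the decision variable. We consider the problem

$$(P):\quad \min_{x\in S}\ \big(f_1(x),\dots,f_p(x)\big),$$

with

$$S:=\{x\in\mathbb R^n\mid g(x,y)\ge0,\ \forall y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R^m\mid h_t(x,y)\le0,\ \forall t\in T\}.$$

Here $T$ is finite, the functions $f_i$, $i\in I:=\{1,\dots,p\}$, are convex, and $g,h_t$ are jointly convex. All these functions are finite-valued, and every $Y(x)$ is nonempty and bounded. A point $\hat x\in S$ is *weakly efficient* if no $x\in S$ satisfies $f_i(x)<f_i(\hat x)$ for all $i$. It is *$\varepsilon$-weakly efficient* if no $x\in S$ satisfies $f_i(x)<f_i(\hat x)-\varepsilon$ for all $i$.

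First-order conditions for smooth GSIPs can be found in [9, 18]. For $(P)$, Kanzi and Niknam [11], following [10], obtain Fritz–John and Karush–Kuhn–Tucker (KKT) conditions with finitely many indices, using Cottle-type qualifications. Their stated goal is the weakly efficient set, and their motive for these qualifications is ease of verification. However, $S$ is the complement of a convex set, so first-order conditions cannot decide weak efficiency. The classical global conditions for such reverse convex problems involve infinitely many tests [19]. This leaves two questions. How many indices does a global condition need on a given instance? Can they be found without knowing the instance in advance?

Convergent global methods are available [8, 14], and there are bounds by powers of $1/\varepsilon$ for cutting-plane methods in smooth difference-of-convex programming [16]. These results do not compare the work done with the work that the instance requires. Such comparisons are known for Lipschitz optimization [4, 21] and for convex Pareto curves with two objectives [7]. We know of none for reverse convex or generalized semi-infinite problems.

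We answer both questions under assumptions (A1)–(A4) of Section 3. No perturbation of the data or genericity is involved. Let $s$ be the least number of simplices needed to exclude all points that would improve the front by more than $\varepsilon$. Let $q$ be the least number of lower-level problems from which this exclusion can be deduced.

- A single algorithm solves $O(s\log^n(1/\varepsilon))$ lower-level problems, and $s=O(q^{\lceil n/2\rceil})$ (Theorem 3.6). Its output is a global multiplier condition (Theorem 3.7).
- If the lower-level value function is smooth and strongly convex, the count is $O(q\log(1/\varepsilon))$ (Theorem 3.8).
- For $n\ge2$, there are instances with certificates of size $O(q)$ on which every method, even a randomized one, needs on the order of $q^{\lceil n/2\rceil}\log^{n-2}(1/\varepsilon)$ lower-level problems (Theorem 3.9).

The constants do not depend on $m$, $p$ or $|T|$, but they grow rapidly with $n$. We count lower-level problems only. The auxiliary problems on the known objectives are nonconvex, and we make no claim about their running time.

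Our main tool is the Macbeath region [12], which is used to cover a given convex body economically in [1, 2]. The counting in Theorem 3.6 is a discrete form of the fact that Hilbert balls in a polytope have volume of order $(\text{number of flags})\times(\text{radius})^n$ [20]. The counting in Theorem 3.8 parallels the linear volume bound for hyperbolic convex hulls [5]. Small polytopes nested between two *given* polytopes are computed in [6]. In our setting, both the convex set and the part of it that must be covered are unknown.

Section 2 collects the geometric tools. Section 3 contains the algorithm, the optimality condition and the lower bounds.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. A *simplex* in $\mathbb R^d$ is the convex hull of at most $d+1$ points. Standard facts from convex analysis are taken from [17].

A point $x'$ *strictly dominates* $x$ if $f_i(x')<f_i(x)$ for all $i\in I$. It *$\varepsilon$-dominates* $x$ if $f_i(x')\le f_i(x)+\varepsilon$ for all $i\in I$.

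The following is a standard consequence of the upper bound theorem [13], obtained by triangulating the boundary and coning from a vertex.

**Theorem 2.1.** *For $d\ge2$, the convex hull of $q$ points in $\mathbb R^d$ is a union of at most $C_d\,q^{\lfloor d/2\rfloor}$ simplices.*

Let $\psi:\mathbb R^n\to\mathbb R$ be convex and let $\psi(x)<0$. The truncated *Macbeath region* at $x$ is

$$M(x):=\{u\in\mathbb B\mid \psi(x+u)\le0,\ \psi(x-u)\le0\}.$$

It is the unit ball of a norm, which we denote by $\|\cdot\|_x$.

**Lemma 2.2.** *Let $x'\in x+\frac12M(x)$ and $\xi\in\partial\psi(x)$. Then*

$$\tfrac32\psi(x)\le\psi(x)+\langle\xi,x'-x\rangle\le\psi(x')\le\tfrac12\psi(x),\qquad \tfrac12M(x)\subseteq M(x')\subseteq\tfrac32M(x).$$

*Proof.* Write $x'=x+\frac12u_0$ with $u_0\in M(x)$. The first inequality follows from $\psi(x)-\langle\xi,u_0\rangle\le\psi(x-u_0)\le0$, and the other two follow from convexity. The inclusions follow from the identities

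$$x'\pm\tfrac12u=\tfrac12(x+u_0)+\tfrac12(x\pm u),\qquad x\pm\tfrac23u=\tfrac23(x'\pm u)+\tfrac13(x-u_0).\qquad\blacksquare$$

A *cross-polytope* is a set $conv\{\pm e_1,\dots,\pm e_n\}$, where $e_1,\dots,e_n$ is a basis. The next lemma uses the determinant-doubling argument for barycentric spanners [3].

**Lemma 2.3.** *Let $M=-M$ be compact and convex, and let a cross-polytope $D^0\subseteq M$ be given. With at most $C_n\big(1+\log(\operatorname{vol}M/\operatorname{vol}D^0)\big)$ tests of membership in $M$, one can find a cross-polytope $D$ with $D\subseteq M\subseteq4nD$.*

*Proof.* Let $D=conv\{\pm e_i\}\subseteq M$ be the current cross-polytope. Test every vector $\sum_i\theta_ie_i$ with $\theta\in\frac1n\mathbb Z^n$ and $\max_i|\theta_i|=2$. If one lies in $M$, substitute it for an $e_i$ with $|\theta_i|=2$ and repeat. Each substitution doubles $\operatorname{vol}D$, which gives the bound on the number of tests.

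Suppose that all tests fail but $M\not\subseteq4nD$. Then $M$ contains a vector $u$ whose largest coordinate in the basis $(e_i)$ has modulus $4$. Round the coordinates of $u/2$ to the nearest multiples of $1/n$. The result is a tested vector lying in $\frac12u+\frac12D\subseteq M$, a contradiction. ■

## 3 Sufficient Conditions and Their Cost

We use the lower-level problem in the symmetric form

$$\psi(x):=\min_{y\in\mathbb R^m}H(x,y),\qquad H(x,y):=\max\{g(x,y),\ h_t(x,y)\ (t\in T)\}.\tag{1}$$

Since $Y(x)$ is nonempty and bounded, $H(x,\cdot)$ has bounded sublevel sets. Thus the minimum is attained, and $\psi$ is finite and convex. For any minimizer $y$, we have $\xi\in\partial\psi(x)$ if and only if

$$(\xi,0_m)\in\alpha\,\partial g(x,y)+\sum_{t\in T}\beta_t\,\partial h_t(x,y)\tag{2}$$

for some nonnegative $\alpha,\beta_t$ that sum to $1$ and vanish for functions not attaining $H(x,y)$.

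Put $X:=\{x\mid\psi(x)\ge0\}$. The definitions give $\{\psi>0\}\subseteq S\subseteq X$. If $\inf\psi<0$, then $X=\overline S$ by convexity.

The Slater condition $\inf\psi<0$ follows from the Cottle qualification of [11] at any $x\in S$ having an active index. Indeed, $\psi(x)=0$ at such a point, and (2) places $\partial\psi(x)$ inside the set $\Omega(x)$ of [11]. The qualification excludes $0_n$ from that set, so $x$ does not minimize $\psi$.

We make the following assumptions, with constants $1\le R\le\kappa$.

- **(A1)** $\psi(x^\circ)\le-1/\kappa$ for some $x^\circ\in R\mathbb B$.
- **(A2)** Some $\bar x\in X$ strictly dominates every point outside $R\mathbb B$.
- **(A3)** For every $x\in X$, some $x'\in\mathbb R^n$ satisfies $f_i(x')\le f_i(x)-1/\kappa$ for all $i\in I$.
- **(A4)** The functions $f_i$ and $\psi$ are $\kappa$-Lipschitz on $2R\mathbb B$.

By convexity, (A2) makes every $f_i$ coercive. Conversely, suitable $R$ and $\kappa$ exist whenever the objectives are coercive, $S\neq\emptyset$, $\inf\psi<0$, and no weakly efficient point of the unconstrained problem lies in $\overline S$. To get (A3), note that $x\mapsto\sup_{x'}\min_i(f_i(x)-f_i(x'))$ is lower semicontinuous and positive on the compact set $X\cap R\mathbb B$, and use $\bar x$ outside this set. Assumption (A3) is the multiobjective form of the usual requirement that a reverse convex constraint be essential [8].

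Unless stated otherwise, $0<\varepsilon\le1/(4\kappa)$, and $C,c$ denote positive constants that depend only on $n$ and $\kappa$.

**Definition 3.1.** An *$\varepsilon$-solution* of $(P)$ is a set $A\subseteq X$ such that every point of $S$ is $\varepsilon$-dominated by a point of $A$.

A *method* knows $\varepsilon$ and the objectives, and learns about the constraints through *calls*. A call at $x$ solves (1). It returns $\psi(x)$, a minimizer $y$, and some $\xi\in\partial\psi(x)$. A deterministic method is *sound* if, for all convex constraint data and all valid responses, any set that it returns is an $\varepsilon$-solution.

The points that cannot be discarded by comparison with feasible points form the set

$$E_\varepsilon:=\{x\in\mathbb R^n\mid\text{no point of }X\ \varepsilon\text{-dominates }x\}\subseteq R\mathbb B.$$

They must be excluded by means of the constraints. For a finite set $V$, the upper estimate of $\psi$ provided by convexity is

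$$\psi_V(x):=\min\Big\{\sum_{v\in V}\theta_v\psi(v)\ \Big|\ \sum_{v}\theta_vv=x,\ \sum_v\theta_v=1,\ \theta\ge0\Big\},$$

with the value $+\infty$ outside $conv(V)$.

**Definition 3.2.** We denote by

- $q(\varepsilon)$ the least size of a set $V$ with $E_\varepsilon\subseteq\{\psi_V\le0\}$;
- $s(\varepsilon)$ the least number of simplices contained in $\{\psi\le0\}$ that cover $E_\varepsilon$. We call such a cover a *simplicial certificate*.

Both numbers are finite, since $\overline{E_\varepsilon}$ is a compact subset of $\{\psi<0\}$.

**Lemma 3.3.** *A sound method makes at least $q(\varepsilon)$ calls before it returns an answer. Moreover,*

$$\frac{q(\varepsilon)}{n+1}\le s(\varepsilon)\le C_n\,q(\varepsilon)^{\lceil n/2\rceil}.$$

*Proof.* Suppose that the method returns $A$ after calls at the points of $V$, and that $\psi_V(x)>0$ for some $x\in E_\varepsilon$. By separation, there is an affine function $\ell$ with $\ell\le\psi$ on $V$ and $\ell(x)>0$. Replacing $g$ by $\max\{g,\ell\}$ replaces $\psi$ by $\max\{\psi,\ell\}$, and all responses remain valid. The point $x$ is feasible for the new problem, but no point of $A\subseteq X$ $\varepsilon$-dominates it. This contradicts soundness.

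The left inequality follows by taking for $V$ the vertices of a simplicial certificate. For the right one, note that $\{\psi_V\le0\}$ is the projection onto $\mathbb R^n$ of

$$conv\{(v,\psi(v))\mid v\in V\}\cap\big(\mathbb R^n\times(-\infty,0]\big).$$

Apply Theorem 2.1 to this convex hull in $\mathbb R^{n+1}$. Each resulting simplex meets the half-space in a polytope with a bounded number of vertices. By Carathéodory's theorem, its projection is a union of a bounded number of simplices. These lie in $\{\psi\le0\}$ because $\psi\le\psi_V$. ■

The number $s(\varepsilon)$ also bounds branch-and-bound schemes from below. Suppose that a scheme ends with $b$ cells, and excludes the part of $E_\varepsilon$ in each cell by an estimate $\psi_V$ with $|V|\le2^n$. The vertices of a simplex or a box are examples of such $V$. The proof above gives $b\ge s(\varepsilon)/C_n$, whatever the shapes of the cells and however they were chosen.

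Our algorithm grows an open set $G_k$ of infeasible points and a union $A_k\subseteq X$ of half-spaces. It does not use $R$, $\kappa$ or $x^\circ$.

**Algorithm 3.4.** Put $G_0=A_0=\emptyset$. For $k=1,2,\dots$, perform the following steps.

1. If every point outside $G_{k-1}$ is $\varepsilon$-dominated by a point of $A_{k-1}$, return $A_{k-1}$.
2. Otherwise, take a point $z\notin G_{k-1}$ that is not so dominated. Let the *center* $x^k$ minimize $\sum_if_i$ on the compact set $\{x\notin G_{k-1}\mid f_i(x)\le f_i(z),\ \forall i\in I\}$.
3. Make a call at $x^k$, obtaining $y^k$ and $\xi^k$. Give up if $\psi(x^k)\ge0$. Otherwise put
$$\ell_k(x):=\psi(x^k)+\langle\xi^k,x-x^k\rangle,\qquad A_k:=A_{k-1}\cup\{\ell_k\ge0\}.$$
4. If $x^k\in x^j+\frac12D_j$ for some $j<k$, put $D^0:=\frac12D_j$. Otherwise, obtain $D^0$ by halving the standard cross-polytope until it lies in $M(x^k)$.
5. Use Lemma 2.3 to find a cross-polytope $D_k$ with $D_k\subseteq M(x^k)\subseteq4nD_k$. Put $G_k:=G_{k-1}\cup(x^k+\frac12\operatorname{int}D_k)$.

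A membership test for $M(x^k)$ takes at most two calls. By Lemma 2.2, $D^0\subseteq M(x^k)$ in Step 4, and $G_k\subseteq\{\psi<0\}$. Also $A_k\subseteq X$, since $\ell_k\le\psi$. Hence the algorithm is sound.

The next lemma shows that the algorithm works only near $E_\varepsilon$, although it does not know this set.

**Lemma 3.5.** *Under (A1)–(A4), the algorithm never gives up, and each iteration makes at most $C$ calls. Furthermore,*

- *(i) $x^k\in R\mathbb B$ and $\operatorname{dist}(x^k,E_\varepsilon)\le8\kappa^2\varepsilon$;*
- *(ii) $\psi(x^k)\le-\varepsilon/(12\kappa^3)$, and so $M(x^k)\supseteq c_1\varepsilon\mathbb B$ with $c_1:=1/(12\kappa^4)$;*
- *(iii) $\|x^k-x^j\|_{x^j}\ge1/(8n)$ for $j<k$.*

*Proof.* By Step 2, no point of $A_{k-1}$ $\varepsilon$-dominates $x^k$, and no point outside $G_{k-1}$ strictly dominates it. In particular, no point of $X$ strictly dominates it. Hence $x^k\in R\mathbb B$ by (A2).

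(i) Suppose that $x^k\notin E_\varepsilon$. Applying (A3) to a point of $X$ that $\varepsilon$-dominates $x^k$, we obtain $x'$ with $f_i(x')\le f_i(x^k)-1/(2\kappa)$ for all $i$. We have $x'\in R\mathbb B$, since otherwise $\bar x$ would strictly dominate $x^k$. By convexity, the point

$$\tilde x:=x^k+4\kappa\varepsilon\,(x'-x^k)$$

satisfies $f_i(\tilde x)\le f_i(x^k)-2\varepsilon$ for all $i$. A point of $X$ that $\varepsilon$-dominated $\tilde x$ would strictly dominate $x^k$. Thus $\tilde x\in E_\varepsilon$, and $|\tilde x-x^k|\le8\kappa^2\varepsilon$.

(ii) The subgradient inequality and (A1) give

$$|\xi|\ge\frac1{4\kappa^2}\qquad\text{whenever } x\in R\mathbb B,\quad \psi(x)\ge-\frac1{2\kappa},\quad \xi\in\partial\psi(x).\tag{3}$$

Put $d:=-\psi(x^k)$. We distinguish two cases.

*Case 1: $x^k\in x^j+\frac12D_j$ for some $j<k$.* Lemma 2.2 gives $d>0$, $\psi(x^j)\ge-2d$ and $\ell_j(x^k)\ge-3d$. Suppose that $d<\varepsilon/(12\kappa^3)$. Then (3) applies at $x^j$, so $\{\ell_j\ge0\}$ contains a point within distance $12\kappa^2d<\varepsilon/\kappa$ of $x^k$. By (A4), this point of $A_{k-1}$ $\varepsilon$-dominates $x^k$, a contradiction.

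In this case we also have $M(x^k)\subseteq\frac32M(x^j)\subseteq12nD^0$. Hence Step 5 makes at most $C$ calls.

*Case 2: $x^k\notin\overline{G_{k-1}}$.* No point near $x^k$ strictly dominates it. By convexity, no point of $\mathbb R^n$ does. Suppose that $d<1/(4\kappa^4)$. Then some $a\in X$ satisfies $|a-x^k|<1/\kappa^2$: take $a=x^k$ if $d\le0$, and use (3) at $x^k$ otherwise. By (A4), the point provided by (A3) for $a$ strictly dominates $x^k$, a contradiction.

Thus $d\ge1/(4\kappa^4)\ge\varepsilon/\kappa^3$. Moreover, $(4\kappa^5)^{-1}\mathbb B\subseteq M(x^k)\subseteq\mathbb B$, so Steps 4 and 5 make at most $C$ calls.

In both cases, the inclusion in (ii) follows from (A4).

(iii) We have $x^k-x^j\notin\frac12\operatorname{int}D_j$, and this set contains $\frac1{8n}\operatorname{int}M(x^j)$. ■

We can now prove the main result.

**Theorem 3.6 (Instance-Wise Upper Bound).** *Suppose that (A1)–(A4) hold and $0<\varepsilon\le1/(4\kappa)$. Then Algorithm 3.4 returns an $\varepsilon$-solution of $(P)$ after $N$ calls, where*

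$$N\le C\,s(\varepsilon)\log^n(1/\varepsilon)\le C'\,q(\varepsilon)^{\lceil n/2\rceil}\log^n(1/\varepsilon).$$

*The constants $C,C'$ depend only on $n$ and $\kappa$.*

*Proof.* By Lemmas 3.3 and 3.5, it suffices to show that there are at most $Cs(\varepsilon)\log^n(1/\varepsilon)$ centers.

Take a smallest simplicial certificate, intersect its members with $[-R,R]^n$, and split the intersections into simplices. We obtain at most $Cs(\varepsilon)$ simplices in $\{\psi\le0\}$ that cover $E_\varepsilon$, each of diameter at most $\delta:=2\kappa\sqrt n$. List the vertices of each as $a_0,\dots,a_n$, with repetitions if necessary.

Let $x$ be a center. By Lemma 3.5(i), it is within $8\kappa^2\varepsilon$ of a point of one of these simplices, say $\Delta$. Move that point a fraction $\varepsilon$ of the way towards $\frac1{n+1}\sum_ia_i$. This gives a representation

$$x=z+w,\qquad z=\sum_{i=0}^n\theta_ia_i,\qquad\sum_{i=0}^n\theta_i=1,\qquad\theta_i\ge\frac{\varepsilon}{n+1},\qquad|w|\le C_1\varepsilon,\tag{4}$$

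where $C_1:=8\kappa^2+\delta$. With $\tau:=c_1/(c_1+C_1)$, we have

$$x=\tau z+(1-\tau)\Big(x+\frac{c_1}{C_1}w\Big).$$

The point in parentheses lies in $\{\psi\le0\}$ by Lemma 3.5(ii). Hence, if $z\pm u\in\Delta$, then $\psi(x\pm\tau u)\le0$ and $|u|\le\delta$. Therefore

$$z\pm u\in\Delta\quad\Longrightarrow\quad\|u\|_x\le\delta/\tau.\tag{5}$$

Fix $\eta\in(0,1)$, depending only on $n$ and $\kappa$, with $\eta(\delta/\tau+1/c_1)<1/(8n)$. Partition $C_1\varepsilon\mathbb B$ into at most $C$ parts of diameter at most $\eta\varepsilon$. Choose one representation (4) for each center. Its *type* consists of the simplex $\Delta$, the part containing $w$, and the integers $\lfloor\log_{1+\eta}\theta_i\rfloor$ for $i=0,\dots,n$.

Each of these integers has at most $C\log(1/\varepsilon)$ possible values. Some $\theta_i$ is at least $1/(n+1)$, and its integer has at most $C$ possible values. So there are at most $Cs(\varepsilon)\log^n(1/\varepsilon)$ types.

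Suppose that a center $x=z+w$ and a later center $x'=z'+w'$ have the same type. Then $|\theta_i'-\theta_i|\le\eta\theta_i$ for all $i$, so $z\pm(z'-z)/\eta\in\Delta$. By (5) and Lemma 3.5(ii),

$$\|x'-x\|_x\le\|z'-z\|_x+\|w'-w\|_x\le\frac{\eta\delta}{\tau}+\frac{\eta}{c_1}<\frac1{8n}.$$

This contradicts Lemma 3.5(iii). Thus each type occurs at most once. ■

The centers provide a global counterpart of the KKT condition in [11, Theorem 3.7]. The same indices serve for all feasible points.

**Theorem 3.7 (Global Multiplier Condition).** *Under the hypotheses of Theorem 3.6, let $(x^\nu,y^\nu,\xi^\nu)$, $\nu=1,\dots,k$, be the triples produced by the algorithm. They satisfy (2), and $k\le Cs(\varepsilon)\log^n(1/\varepsilon)$. For $\hat x\in S$, consider the following condition: for every $\nu$, there exist $\lambda^\nu\in\mathbb R^p_+$ with $\sum_i\lambda_i^\nu=1$ and $\mu^\nu\ge0$ such that*

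$$\sum_{i=1}^p\lambda_i^\nu\big(f_i(x)-f_i(\hat x)\big)\ge\mu^\nu\big(H(x^\nu,y^\nu)+\langle\xi^\nu,x-x^\nu\rangle\big),\qquad\forall x\in\mathbb R^n.\tag{6}$$

*This condition is necessary for weak efficiency of $\hat x$ and sufficient for its $\varepsilon$-weak efficiency.*

*Proof.* The right side of (6) is $\mu^\nu\ell_\nu(x)$. Let $\hat x$ be weakly efficient. Then $\Phi:=\max_i(f_i-f_i(\hat x))$ is nonnegative on $\overline S=X$, and hence on $\{\ell_\nu\ge0\}$.

If $\xi^\nu=0_n$, then $\ell_\nu$ is a negative constant. Since the objectives are bounded below, (6) holds for large $\mu^\nu$. Otherwise, let $z$ minimize $\Phi$ on the half-space $\{\ell_\nu\ge0\}$. The convex KKT theorem and the maximum rule give $\lambda^\nu$ and $\mu^\nu$ such that $\sum_i\lambda_i^\nu(f_i-f_i(\hat x))-\mu^\nu\ell_\nu$ attains its minimum over $\mathbb R^n$ at $z$, with value $\Phi(z)\ge0$. This is (6).

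Conversely, (6) shows that no point of $A_k$ strictly dominates $\hat x$. Since $A_k$ is an $\varepsilon$-solution, $\hat x$ is $\varepsilon$-weakly efficient. ■

When $\psi$ is regular, the exponent $\lceil n/2\rceil$ disappears. The objectives may still be nondifferentiable.

**Theorem 3.8 (Regular Value Function).** *In addition to the hypotheses of Theorem 3.6, suppose that $\psi-|\cdot|^2/\kappa$ is convex on $\mathbb R^n$ and that $\psi$ has a $\kappa$-Lipschitz gradient on $2R\mathbb B$. Then Algorithm 3.4 makes at most $C\,q(\varepsilon)\log(1/\varepsilon)$ calls.*

*Proof.* Let $V$ realize $q(\varepsilon)$. Let $x$ be a center and put $d:=-\psi(x)$. By Lemma 3.5(ii) and (A4), $c\varepsilon\le d\le2\kappa^2$.

Take $\tilde x\in E_\varepsilon$ with $|\tilde x-x|\le C\varepsilon$. It is a convex combination $\sum_v\theta_vv$ with $\sum_v\theta_v\psi(v)\le0$. Strong convexity gives

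$$\frac1\kappa\sum_{v\in V}\theta_v|v-\tilde x|^2\le\sum_{v\in V}\theta_v\psi(v)-\psi(\tilde x)\le Cd.$$

Hence $|v-x|\le C\sqrt d$ for some $v\in V$. Group the centers according to this $v$ and the power of two $\delta$ with $\delta/2<d\le\delta$. There are at most $Cq(\varepsilon)\log(1/\varepsilon)$ groups.

Fix a member $x^*$ of one group, and define the norm

$$\|u\|_*:=\frac{|u|}{\sqrt\delta}+\frac{|\langle\nabla\psi(x^*),u\rangle|}{\delta}.$$

Every member $x$ of the group satisfies $|x-x^*|\le C\sqrt\delta$ and

$$|\langle\nabla\psi(x^*),x-x^*\rangle|\le|\psi(x)-\psi(x^*)|+\kappa|x-x^*|^2\le C\delta.$$

Thus $\|x-x^*\|_*\le C$. If $\|u\|_*\le c$ with $c$ small enough, then $|u|\le1$ and

$$\psi(x\pm u)\le-\frac\delta2+|\langle\nabla\psi(x^*),u\rangle|+\kappa|x-x^*||u|+\kappa|u|^2\le0.$$

So $\|\cdot\|_x\le\|\cdot\|_*/c$. By Lemma 3.5(iii), the group is $c/(8n)$-separated in the norm $\|\cdot\|_*$, and it lies in a ball of radius $C$ in that norm. Comparing volumes, it has at most $C$ members. ■

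For nondifferentiable $\psi$, no method can improve the exponent $\lceil n/2\rceil$, and at most two of the $n$ logarithms can be saved. As usual in information-based lower bounds [15], we hide one of many disjoint modifications of a function. Here they must be placed so that every resulting instance still has a short certificate.

**Theorem 3.9 (Lower Bound).** *Let $n\ge2$ and $\bar n:=\lceil n/2\rceil$. There are $c,C>0$, depending only on $n$, with the following property. For every integer $r\ge2$ and every $0<\varepsilon\le r^{-C}$, there is a finite family of problems $(P)$, with a valid choice of responses, such that:*

- *(i) All members have $p=m=|T|=1$ and the same objective. They satisfy (A1)–(A4) with $R=2$ and $\kappa=30\sqrt n$.*
- *(ii) Each member is solved by some sound method in at most $4\bar nr+3$ calls. In particular, $q(\varepsilon)\le4\bar nr+3$ and $s(\varepsilon)\le Cr^{\bar n}$.*
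- *(iii) If a randomized method makes at most $N$ calls and returns an $\varepsilon$-solution with probability at least $1/2$ on every member, then*

$$N+1\ge c\,r^{\bar n}\log^{n-2}(1/\varepsilon).$$

*Proof.* Put $\kappa:=30\sqrt n$. Each smallness requirement on $\varepsilon$ below holds once $C$ is large enough.

*Step 1: a polytope with many facets determined by few values.* Let $\Pi$ be the polygon with the $4r$ vertices

$$\Big(\pm\frac{1-\sigma^2}{1+\sigma^2},\ \pm\frac{2\sigma}{1+\sigma^2}\Big),\qquad\sigma\in\{0,\tfrac1r,\dots,1\}.$$

Its norm $\|\cdot\|_\Pi$ lies between the Euclidean norm and the $\ell_1$-norm. Split the coordinates of $\mathbb R^{n+1}$ into $\bar n$ consecutive pairs, leaving the last coordinate alone if $n$ is even. Let $\|\cdot\|_Q$ be the sum of the $\Pi$-norms of the pairs, plus the modulus of the last coordinate if $n$ is even. Its unit ball $Q$ has at most $4\bar nr+2$ vertices and is invariant under sign changes. Define

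$$\Psi(x):=\tfrac12+\min\{\zeta\mid(x,\zeta)\in Q\},\qquad Z:=\{\Psi\le0\}=\{x\mid\|(x,\tfrac12)\|_Q\le1\}.$$

Then $\Psi(0_n)=-\frac12$, we have $|\Psi|\le\frac12$ on $\operatorname{dom}\Psi$, and

$$\frac1{2\sqrt n}\mathbb B\subseteq Z\subseteq\mathbb B,\qquad1.1\,Z\subseteq\operatorname{dom}\Psi.\tag{7}$$

For the last inclusion, use $\sqrt{x_n^2+1/4}\ge|x_n|+0.1$ for $|x_n|\le1$. It gives $\|(x,0)\|_Q\le0.9$ on $Z$.

The function $x\mapsto\|(x,\frac12)\|_Q$ is a sum of piecewise affine functions of separate blocks of variables. Choose one of the $4r$ sectors of $\Pi$ for each pair of coordinates of $x$. If $n$ is odd, also choose one of the at least $r/2$ affine pieces of $x_n\mapsto\|(x_n,\frac12)\|_\Pi$ on $(0,\frac12)$, where this function is less than $1$.

Each choice defines an open region on which the sum is affine. Scaling the pairs shows that the sum takes the value $1$ there, so the choice gives a facet of $Z$. The normal of this facet determines the sectors, hence its own scaling, and hence the last piece. Therefore $Z$ has at least $r^{\bar n}$ facets.

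For a facet $F$, let $u_F$ be the affine function that vanishes on $F$ and has $u_F(0_n)=1$. By Cramer's rule, the coefficients of these functions and the coordinates of the vertices of $Z$ are rationals whose numerators and denominators are bounded by a power of $r$. So there is $\rho=r^{-C_0}$, with $C_0$ depending only on $n$, such that every nonzero value of a function $u_F$ at a vertex lies in $[\rho,1/\rho]$.

*Step 2: many nearly supporting hyperplanes for each facet.* For each facet $F$, fix faces $F_0\subset\dots\subset F_{n-1}=F$ with $\dim F_i=i$. Fix vertices $v_0\in F_0$ and $v_i\in F_i\setminus F_{i-1}$.

For $1\le i\le n-1$, choose a facet $F'$ that contains $F_{i-1}$ but not $F_i$. Then $F'\cap F_i=F_{i-1}$, so we may put $u_i:=u_{F'}/u_{F'}(v_i)$. This function is nonnegative on $Z$, and

$$u_i(v_l)=0\ \ (l<i),\qquad u_i(v_i)=1,\qquad u_i(v_l)\le\rho^{-2}\ \ (l>i).$$

Put $K:=144n\kappa$ and $J:=\lfloor\log(1/\varepsilon)/(8n\log K)\rfloor$. Consider the vectors

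$$\omega=(K^{-j_1},\dots,K^{-j_{n-1}}),\qquad j_i\in\mathbb Z\cap[2iJ,(2i+1)J].$$

Keep only those for which $\sum_ij_i$ equals one fixed most frequent value. At least $(J+1)^{n-2}/n$ vectors remain. Let $\Gamma$ be the set of labels $a=(F,\omega)$. Then

$$|\Gamma|\ge c\,r^{\bar n}\log^{n-2}(1/\varepsilon).\tag{8}$$

For $a=(F,\omega)$, define

$$x_a:=v_0+\sum_{i=1}^{n-1}\omega_i(v_i-v_0),\qquad U_a:=u_F+\frac{\varepsilon}{8n}\sum_{i=1}^{n-1}\frac{u_i}{\omega_i}.$$

We have $\varepsilon^{1/4}\le\omega_i\le K^{-J}$ and $\omega_{i+1}\le K^{-J}\omega_i$. For small $\varepsilon$, also $nK^{-J}\le\rho^2/2$. Hence $x_a$ is a convex combination of $v_0,\dots,v_{n-1}$ with all weights at least $\varepsilon^{1/4}$, and $\omega_i\le u_i(x_a)\le2\omega_i$. We claim that

$$U_a\ge0\text{ on }Z,\qquad1\le U_a(0_n)\le\tfrac32,\qquad U_a(x_a)\le\frac\varepsilon4,\qquad U_b(x_a)\ge18\kappa\varepsilon\quad(b\ne a).\tag{9}$$

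The first and third statements are immediate. The second follows from $0\le U_a(0_n)-1\le\varepsilon^{3/4}/\rho$.

For the fourth, first let $b=(F,\omega')$ with $\omega'\ne\omega$. The sums of the exponents agree, so $\omega_i\ge K\omega_i'$ for some $i$. Thus $U_b(x_a)\ge K\varepsilon/(8n)=18\kappa\varepsilon$. If instead $b$ belongs to another facet, that facet misses some $v_i$, because the $v_i$ affinely span the hyperplane of $F$. Then $U_b(x_a)\ge\rho\varepsilon^{1/4}\ge18\kappa\varepsilon$.

*Step 3: the instances.* Since $U_a\ge0$ on $\{\Psi\le0\}$ and $\Psi(0_n)<0$, Lagrange duality gives $\mu_a\ge0$ with $U_a+\mu_a\Psi\ge0$ on $\operatorname{dom}\Psi$. Evaluation at $0_n$ gives $\mu_a\le3$. Evaluation at $1.1\,x_a$, where $U_a\le-0.05$, gives $\mu_a\ge0.1$.

Put $\ell_a:=-U_a/\mu_a$, so that $\ell_a\le\Psi$. By (7) and (9), $|\nabla U_a|\le3\sqrt n$, and so $\ell_a$ is $\kappa$-Lipschitz. Define

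$$\psi_0:=\max\Big\{-1,\ \max_{a\ne b}\frac{\ell_a+\ell_b}2\Big\},\qquad\psi_a:=\max\{\psi_0,\ell_a\},\qquad O_a:=\{\ell_a>\psi_0\}.$$

The sets $O_a$ are pairwise disjoint, because $\ell_a>\ell_b$ on $O_a$ for every $b\ne a$. Also $\psi_0\le\psi_a\le\Psi$.

Let $f$ be the gauge of

$$B:=conv\Big(\{x_a\mid a\in\Gamma\}\cup\frac1{4\sqrt n}\mathbb B\Big)\subseteq Z.$$

The instance with label $a$ has objective $f$ and data $g(x,y):=\psi_a(x)$, $h_1(x,y):=|y|-1$. Its function (1) is $\psi_a$. A call at $x\notin O_a$ returns $\psi_0(x)$, the minimizer $y=0$, and a subgradient of $\psi_0$ at $x$ chosen independently of $a$. This response is valid, because $\psi_a\ge\psi_0$ with equality at $x$.

By (9), $\psi_0(x_a)\le-3\kappa\varepsilon$ for every $a$. On $\frac1{4\sqrt n}\mathbb B\subseteq\frac12Z$, we have $\psi_0\le\Psi\le-\frac14$. Hence $\psi_0\le-3\kappa\varepsilon$ on $B$, and Lipschitz continuity gives

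$$\psi_0(x)<0\qquad\text{whenever }f(x)\le1+2\varepsilon.\tag{10}$$

The point $z_a:=(1+\varepsilon)x_a$ satisfies $f(z_a)\le1+\varepsilon$ and

$$U_a(z_a)=(1+\varepsilon)U_a(x_a)-\varepsilon U_a(0_n)<0.$$

So $z_a$ is feasible for instance $a$.

*Step 4: verification.* Assumption (A1) holds with $x^\circ=0_n$. Assumption (A2) holds with $\bar x=z_a$, since $f\ge|\cdot|$. We have $\psi_a<0$ on $\operatorname{int}B$, so $f\ge1$ on $X$, and (A3) holds with $x'=0_n$. Finally, $f$ is $4\sqrt n$-Lipschitz and $\psi_a$ is $\kappa$-Lipschitz. This proves (i).

Let $V$ consist of the projections of the vertices of $Q$ onto $\mathbb R^n$. It contains $0_n$. Consider the method that makes calls on $V\cup\{z_a\}$ and checks whether

$$\psi(0_n)<0,\qquad\psi_V\le0\text{ on }B,\qquad\psi(z_a)\ge0.$$

If so, it returns $\{z_a\}$. Otherwise it passes to Algorithm 3.4. This method is sound, because the checks imply $S\subseteq\{f\ge1\}$. On instance $a$ the checks succeed, since $\psi_a\le\Psi$ implies $(\psi_a)_V\le\Psi$. Together with Lemma 3.3, this proves (ii).

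For (iii), an $\varepsilon$-solution of instance $a$ contains a point $x$ with $f(x)\le1+2\varepsilon$ and $\psi_a(x)\ge0$. By (10), $x\in O_a$, and so $\psi_b(x)=\psi_0(x)<0$ for all $b\ne a$. Thus no set is an $\varepsilon$-solution of two instances.

Fix the random choices of the method, and run it for at most $N$ calls with the responses of $\psi_0$. Its calls meet at most $N$ of the sets $O_a$. On every other instance it has the same run, and its output is correct for at most one of them. Averaging over the random choices and over $a$ gives $(N+1)/|\Gamma|\ge1/2$. Now (8) completes the proof. ■

Two choices of $r$ deserve mention. With $r=2$, the number $s(\varepsilon)$ is bounded, so every method loses a factor of order $\log^{n-2}(1/\varepsilon)$ against the smallest simplicial certificate on some instances. With $r=\lfloor\varepsilon^{-1/C}\rfloor$ and $n\ge3$, every method loses a positive power of $1/\varepsilon$ against the best sound method on some instances. Combined with Theorem 3.6, this shows that instance optimality up to logarithmic factors is attainable under (A1)–(A4) exactly when $n\le2$. The factor $\log^2(1/\varepsilon)$ between Theorems 3.6 and 3.9 remains open.

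Our last example shows that (A3) cannot be omitted from Theorem 3.6.

**Example 3.10.** Let $n\ge2$, $p=m=|T|=1$ and $0<\varepsilon\le1/100$. Let $\Gamma$ be a maximal $6\sqrt\varepsilon$-separated subset of the unit sphere, so that $|\Gamma|\ge c\,\varepsilon^{-(n-1)/2}$. Put $\psi_0(x):=|x|^2-(1+2\varepsilon)^2$. For $a\in\Gamma$, consider $(P)$ with

$$f(x)=\max\{|x|,1\},\qquad g(x,y)=\max\{\psi_0(x),\ 2\langle a,x\rangle-2\},\qquad h_1(x,y)=|y|-2.$$

Here $\psi(x)=g(x,0)$, and (A1), (A2) and (A4) hold with constants independent of $a$ and $\varepsilon$. The point $a$ is feasible and minimizes $f$ on $\mathbb R^n$. Hence (A3) fails, and a single call at $a$ proves optimality.

On the other hand, $\psi$ differs from $\psi_0$ only on the ball $\{x\mid|x-a|^2<4\varepsilon+4\varepsilon^2\}$, and these balls are pairwise disjoint. Every $\varepsilon$-solution contains a point with $|x|\le1+\varepsilon$ and $\psi(x)\ge0$. Such a point lies in the ball around $a$ and is infeasible for every other member of the family. As in Step 4 above, any method that solves all members needs at least of the order of $\varepsilon^{-(n-1)/2}$ calls on one of them.

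## References

[1] Abdelkader, A., & Mount, D.M. (2018). Economical Delone sets for approximating convex bodies. *Proceedings of SWAT 2018*, LIPIcs 101, Article 4.

[2] Arya, S., da Fonseca, G.D., & Mount, D.M. (2024). Economical convex coverings and applications. *SIAM Journal on Computing*, 53(4).

[3] Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 97-114.

[4] Bachoc, F., Cesari, T., & Gerchinovitz, S. (2021). Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems*, 34.

[5] Benjamini, I., & Eldan, R. (2012). Convex hulls in the hyperbolic space. *Geometriae Dedicata*, 160, 365-371.

[6] Clarkson, K.L. (1993). Algorithms for polytope covering and approximation. *Lecture Notes in Computer Science*, 709, 246-252.

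[7] Daskalakis, C., Diakonikolas, I., & Yannakakis, M. (2016). How good is the Chord algorithm? *SIAM Journal on Computing*, 45(3), 811-858.

[8] Horst, R., & Tuy, H. (1996). *Global Optimization: Deterministic Approaches*. 3rd ed., Springer, Berlin.

[9] Jongen, H.T., Rückmann, J.J., & Stein, O. (1998). Generalized semi-infinite optimization: A first order optimality condition and examples. *Mathematical Programming*, 83, 145-158.

[10] Kanzi, N., Edalat, G., & Adib, M. (2023). Upper level qualifications and optimality in multiobjective convex generalized semi-infinite problems. *Journal of Mathematical Extension*, 17(11), 1-17.

[11] Kanzi, N., & Niknam, S. (2025). Necessary optimality conditions for weakly efficient solutions in convex multiobjective GSIPs. *Zagros J. Appl. Math. & Data Anal.*, 1(2), 1-14.

[12] Macbeath, A.M. (1952). A theorem on non-homogeneous lattices. *Annals of Mathematics*, 56, 269-293.

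[13] McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, 17, 179-184.

[14] Mitsos, A., & Tsoukalas, A. (2015). Global optimization of generalized semi-infinite programs via restriction of the right hand side. *Journal of Global Optimization*, 61, 1-17.

[15] Nemirovsky, A.S., & Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

[16] Pirani, F.M. (2026). DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.

[17] Rockafellar, R.T. (1970). *Convex Analysis*. Princeton University Press, Princeton.

[18] Stein, O. (2003). *Bi-level Strategies in Semi-Infinite Programming*. Kluwer, Boston.

[19] Strekalovsky, A.S. (1998). Global optimality conditions for nonconvex optimization. *Journal of Global Optimization*, 12, 415-434.

[20] Vernicos, C., & Walsh, C. (2021). Flag-approximability of convex bodies and volume growth of Hilbert geometries. *Annales Scientifiques de l'École Normale Supérieure*, 54.

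[21] Zhao, R. (2026). The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
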